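# Optimal Prediction Bounds under Arbitrary Monotone Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasts for individual grid circuits are combined by their users in ways that may be nonlinear, many levels deep, and unknown to the forecaster. We ask how small circuit-level prediction bounds can be if they must remain valid after every monotone aggregation. A deterministic bound must then cover all $K$ circuits jointly, so it typically grows with $K$. The coordinatewise maximum of $M=1/\alpha-1$ independent outcomes is valid at a size that does not depend on $K$. We prove that this envelope is asymptotically optimal, with the exact constant, even against a forecaster who knows the distribution. This holds for weakly dependent circuits with exponential, half-normal and many other marginals. At the 90% level, nine observations are thus as good as unlimited data. For sparse counts the answer differs: we construct a smaller bound by multiplying discrete odds, and prove that it is valid for independent circuits and asymptotically optimal. Finally, for i.i.d. nonnegative circuits with any integrable marginal, we determine the exact high-dimensional limit for distribution-free procedures. Covariates cannot lower that limit, even when they reveal the true adoption rates.

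## 1 Introduction

A utility planning for distributed energy resources (DERs) needs upper bounds on future adoption in each circuit. These bounds are inputs to further calculations, such as substation totals, overloads relative to hosting capacity, or saturating measures of voltage stress. Each calculation applies a monotone function to the bounds, and the planner treats the result as a bound on the aggregate.

Zhou and Zhu (2024) showed that circuit-level coverage does not justify this practice. Their method, HPCP, restores validity for sums over a known two-level hierarchy by covering the circuits of each substation simultaneously. They leave open the treatment of deeper hierarchies, nonlinear aggregation and unknown networks. If any group of circuits may be aggregated, their construction reduces to joint coverage of the whole grid.

In this paper, we impose all three requirements at once and determine their cost. Joint coverage is avoidable, since an elementary rank argument shows that the envelope of $M$ outcomes is valid at level $1/(M+1)$ for every monotone function. This envelope discards almost all the data, so one would expect a better procedure to exist. Our results say when it does.

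1. **Continuous outcomes.** Under a shape condition and weak dependence, no valid bound is asymptotically smaller than the envelope, whatever the forecaster knows. The limiting distribution of the bound's quantile levels is also forced (Theorem 2). For two-sided intervals, full knowledge saves at most one sample (Corollary 1).
2. **Sparse counts.** For independent circuits, an explicit *odds rule* improves on the envelope and attains the optimum (Theorems 1 and 3).
3. **Distribution-free prediction.** For i.i.d. circuits and subexponentially many observations, an envelope of random size is optimal without any shape condition (Theorem 4).

The main technical contribution is a converse that covers all randomized bounds. We reduce validity to a family of ratio inequalities and combine them into a certificate whose quadratic remainder is nonnegative.

Section 2 discusses earlier work, and Section 3 formulates the problem. Section 4 gives the procedures, Section 5 the guarantees, and Section 6 numerical values. All proofs are in the appendices.

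## 2 Related Works

Three lines of work are relevant: conformal prediction for aggregates, sample envelopes, and the arguments behind our proofs.

Among conformal methods (Vovk et al., 2005), the closest is that of Zhou and Zhu (2024), who introduced the aggregation constraint that we extend. Building on Wang et al. (2023), they add a calibrated margin to a simulated envelope. Their efficiency result compares particular scores. Principato et al. (2026) reconcile forecasts over a known linear hierarchy and calibrate each node separately. Luo and Zhou (2024) calibrate sums directly, and Fan and Sesia (2025) construct rectangles with joint coverage. We know of no earlier lower bound for a random box that must serve all monotone aggregates.

The validity of a sample range goes back to Wilks (1941), and simulation envelopes to Ripley (1977), among others. Margellos et al. (2014) use the bounding box of a sample to obtain joint coverage, with a sample size that grows with dimension. Comparing a union of random draws with a fresh draw also occurs in work on stable lotteries (Jiang et al., 2020). Our covariate matching is an exchangeable form of the analog ensemble (Delle Monache et al., 2013). We claim no novelty for the rank argument in Theorem 1(a).

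The odds rule applies the discrete proportional-odds transform of Cox (1972) to reversed hazards. For binary outcomes, its validity can also be deduced from the biased Erdős–Ko–Rado inequality (see Friedgut, 2008). Our coupling treats general counts and is in the spirit of Katona's (1972) averaging argument. The proof of Theorem 4 uses the finite-population resampling device of Barber et al. (2021).

## 3 Problem Setup

Let $Y\in\mathbb R^K$ collect the future outcomes on $K$ circuits. Vector inequalities and maxima are coordinatewise. An *aggregator* is a Borel function $g:\mathbb R^K\to\mathbb R$ that is nondecreasing in each coordinate. A random vector $U$ is *valid* at level $\alpha$ if

$$
\mathbb P\big(g(Y)>g(U)\big)\le\alpha\quad\text{for every aggregator }g. \tag{1}
$$

A random box $[L,U]$ is valid if

$$
\mathbb P\big(g(L)\le g(Y)\le g(U)\big)\ge1-\alpha\quad\text{for every aggregator }g. \tag{2}
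$$

Coordinate projections and substation sums recover the two constraints of Zhou and Zhu (2024). Compositions of monotone maps are monotone, so hierarchies of every depth are included. The probabilities are marginal over the data and any randomization. The aggregator may be unknown to the forecaster, but it is not selected using the realized bound.

A particular role is played by the *weighted overloads*

$$
g(y)=\sum_{k=1}^K w_k(y_k-c_k)_+,\qquad w_k\ge0,\ c_k\in\mathbb R. \tag{3}
$$

For nonnegative outcomes and bounds, we measure size by $V(U)=K^{-1}\sum_k\mathbb EU_k$. Throughout, $M\ge1$ is an integer, $N=M+1$, and $\alpha=1/N$.

**Example 1 (Deterministic bounds).** For a fixed vector $u$, take $g(y)=\sum_k(y_k-u_k)_+$. Then $g(Y)>g(u)$ exactly when $Y\not\le u$. Hence $u$ is valid if and only if $\mathbb P(Y\le u)\ge1-\alpha$. For independent standard exponential outcomes, this forces $V(u)\ge\log K-O(1)$.

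A bound whose size does not grow with $K$ must therefore remain random in this example.

## 4 Methodology

### 4.1 Simulated and Matched Envelopes

If the law of $Y$ given the available information is known, draw $M$ independent outcomes from it. Their coordinatewise minimum and maximum form the *simulated envelope* $[L^{\rm sim},U^{\rm sim}]$.

If the law is unknown, let $(X^i,Y^i)_{i\le n}$ be calibration pairs, with $n\ge M$, and let $(X,Y)=(X^{n+1},Y^{n+1})$ be the test pair. After discarding at most $M$ calibration pairs, assume that $N$ divides $n+1$.

**Algorithm 1 (Matched envelope).**

1. Sort all $n+1$ covariates by a fixed real-valued index, breaking ties uniformly at random.
2. Cut the sorted list into consecutive blocks of size $N$.
3. Return the coordinatewise minimum $\hat L$ and maximum $\hat U$ of the $M$ calibration outcomes in the test point's block.

The index may be fitted on independent training data. For $X\in[0,1]^d$, the *grid index* divides the cube into $\ell^d$ equal cells, where $\ell=\lfloor(n+1)^{1/d}\rfloor$, and numbers them so that consecutive cells share a face.

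### 4.2 The Odds Rule for Counts

Consider a law on $\mathbb Z_+$ with masses $f_j$, distribution function $F_j$, and $f_0>0$. Define

$$
G^*_j=\prod_{i\ge j}\frac{F_i}{F_i+Mf_{i+1}},\qquad \mu_M=\sum_{j\ge0}(1-G^*_j). \tag{4}
$$

Since $1+Mz\le(1+z)^M$, we have $G^*_j\ge F_j^M$. Thus $G^*$ is a distribution function with mean $\mu_M$, and it is stochastically smaller than the law of the maximum of $M$ draws. The comparison is strict when $M\ge2$ and $f_0<1$.

The *odds rule* draws the $U_k$ independently, each from the law (4) built from the marginal of $Y_k$. For a binary outcome, it multiplies the odds of adoption by $M$.

## 5 Theoretical Guarantees

We first establish validity. We then prove the matching lower bounds, which are our main results.

### 5.1 Coverage Validity

**Theorem 1 (Validity).**

*(a) The simulated envelope satisfies (1) at level $1/(M+1)$ and (2) at level $2/(M+1)$. So does the matched envelope if the $n+1$ pairs are exchangeable. Dependence between circuits is unrestricted.*

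*(b) If the $Y_k$ are independent counts with $\mathbb P(Y_k=0)>0$, the odds rule satisfies (1) at level $1/(M+1)$.*

### 5.2 Prediction Efficiency

In this subsection, $U$ is any random vector independent of $Y$. It may be designed with full knowledge of the law of $Y$, and its coordinates may be dependent. When there are covariates or a history, the results apply conditionally to every conditionally valid bound.

Let $\rho_{kl}$ be the maximal correlation of $Y_k$ and $Y_l$, that is, the supremum of correlations between square-integrable functions of the two variables. For a probability vector $\omega$, set

$$
\varepsilon=\max_k\omega_k,\qquad \delta=\sum_{k\ne l}\omega_k\omega_l\rho_{kl}.
$$

Both are $O(1/K)$ if the weights are comparable and $\max_k\sum_l\rho_{kl}$ is bounded.

**Assumption 1 (Regular marginals).** $Y_k=\sigma_kZ_k$, where $\sigma_k>0$ and $\sum_k\sigma_k=K$. The $Z_k$ share a density $f$ with finite mean. It is positive on an interval $[0,z_{\max})$, with $z_{\max}\le\infty$, and zero elsewhere. On this interval, $1/f$ is nondecreasing and convex.

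This covers all nonincreasing log-concave densities, including the uniform, exponential and half-normal. It also covers absolute Student and Lomax laws with finite mean.

Write $e_m$ for the expected maximum of $m$ independent draws from the common law, with $e_0=0$. Under Assumption 1, $V(U^{\rm sim})=e_M$. Call $\phi:[0,1]\to\mathbb R$ *admissible* if $\phi(0)=0$ and $\phi'$ is nonnegative, nondecreasing, convex and Lipschitz.

**Theorem 2 (Optimality of the envelope).** *Let $Y$ have continuous marginal distribution functions $F_k$. Suppose that $U$ satisfies (1) for the weighted overloads (3).*

*(a) For every probability vector $\omega$ and every admissible $\phi$,*

$$
\sum_k\omega_k\,\mathbb E\,\phi\big(F_k(U_k)\big)\ \ge\ \int_0^1\phi(t)\,\mathrm d(t^M)-\varepsilon\,\phi(1)-\delta\,\phi'(1).
$$

*(b) Under Assumption 1, with $U\ge0$ and $\omega_k=\sigma_k/K$,*

$$
V(U)\ge e_M-\Delta(\varepsilon,\delta).
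$$

*The function $\Delta$, given in (11), depends only on $f$ and $M$ and tends to zero as $\varepsilon,\delta\to0$. For pairwise independent standard exponentials, $\Delta\le(\log(KM)+5/2)/K$.*

*(c) In the setting of (b), let $f$ be strictly decreasing on $[0,z_{\max})$. Along any sequence with $\varepsilon,\delta\to0$ and $V(U)\to e_M$, for each $t\in(0,1)$,*

$$
\sum_k\omega_k\mathbf 1\{F_k(U_k)\le t\}\to t^M\quad\text{in probability.}
$$

The optimal size therefore converges to $e_M$. Moreover, validity for weighted overloads alone costs as much as validity for all aggregators.

**Remark 1.** The difficulty is that a forecaster may mix strategies, each invalid for some aggregator, so that their failures average out. The resulting constraints are not convex in the empirical distribution of the bounds, and Jensen's inequality does not dispose of such mixtures. Lemma 2 supplies a certificate that holds for all of them.

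**Corollary 1 (Two-sided intervals).** *Let $Y_k=\sigma_kZ_k$ have symmetric marginals, and suppose $(|Y_k|)_k$ satisfies Assumption 1. Let $r_m$ be the expected range of $m$ independent copies of $Z_1$. If $(L,U)$ is independent of $Y$, satisfies $L\le0\le U$, and obeys (2), then, with $\omega_k=\sigma_k/K$,*

$$
V(U-L)\ge r_{2M}-2\Delta(\varepsilon,2\delta).
$$

*The envelope of $2M+1$ draws obeys (2) and has width $r_{2M+1}$.*

Circuit-level adoption counts are mostly zero, which calls for a different condition.

**Assumption 2 (Sparse counts).** The $Y_k$ share a law on $\mathbb Z_+$ with $\mathbb P(Y_k>j)\le\frac17\mathbb P(Y_k=j)$ for all $j\ge0$.

For a Poisson law with mean $\lambda$, the ratio of these probabilities is at most $e^\lambda-1$. Hence every $\lambda\le1/8$ is covered.

**Theorem 3 (Optimality of the odds rule).** *Under Assumption 2, take $\omega_k=1/K$. Every valid $U\ge0$ satisfies, for all integers $J\ge1$,*

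$$
V(U)\ge\mu_M-\tfrac43J\,(K^{-1}+\delta)-(J+1)M\,\mathbb P(Y_1\ge J).
$$

*In particular, for independent circuits and fixed $M$, the optimal size is $\mu_M-O(\log K/K)$.*

### 5.3 Limits of Distribution-Free Prediction

For covariates of fixed dimension, matching approaches the size of the simulated envelope at a rate that does not depend on $K$. Below, $W_1$ is the Wasserstein distance.

**Proposition 1 (Efficiency of matching).** *Let the pairs be i.i.d., with $X\in[0,1]^d$ and integrable $Y$. Suppose the conditional marginals satisfy*

$$
K^{-1}\sum_kW_1\big(F_k(\cdot\mid x),F_k(\cdot\mid x')\big)\le\Lambda\|x-x'\|_\infty .
$$

*With the grid index, $|V(\hat U)-V(U^{\rm sim})|\le2\Lambda M(M+1)/\lfloor(n+1)^{1/d}\rfloor$.*

One might hope that a good predictive model would remove the dependence on $d$. The next theorem shows that it cannot in general. Call a procedure *distribution-free* if its output $U\ge0$ satisfies (1) under every i.i.d. law with nonnegative outcomes. The output may depend on the calibration pairs, the test covariate and a random seed. Write $\bar u=K^{-1}\sum_ku_k$, and define

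$$
e^*(a)=\inf\Big\{\mathbb E\,e_{\mathsf m}:\ \mathsf m\text{ is random in }\mathbb Z_+,\ \ \mathbb E\frac1{\mathsf m+1}\le a\Big\}.
$$

**Theorem 4 (Distribution-free optimum).** *Let $F$ be any law on $[0,\infty)$ with finite mean. Let $K\to\infty$ with $\log(n+1)=o(K)$. Consider laws of $(X,Y)$ such that:*

*(i) marginally, $Y\sim F^{\otimes K}$;*

*(ii) for every $0\le w<\operatorname{ess\,sup}F$, $\ \sup_{u\ge0,\,\bar u\le w}\mathbb P(Y\le u\mid X)\to0$ in probability.*

*Then every sequence of distribution-free procedures satisfies $\liminf V(U)\ge e^*(\alpha)$. If also $n\to\infty$, this limit is attained by envelopes of a random number of calibration outcomes, which ignore the covariates.*

Condition (ii) says that the covariates do not make joint coverage cheap. It always holds without covariates. Indeed, if $\bar u\le w<w'<\operatorname{ess\,sup}F$, then at least $(1-w/w')K$ coordinates of $u$ are at most $w'$, so $\mathbb P(Y\le u)$ is exponentially small.

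The same argument applies when the $X_k\ge\lambda_0>0$ are i.i.d. and integrable and, given $X$, the $Y_k$ are independent Poisson$(X_k)$. Here the forecaster observes every true adoption rate, yet no distribution-free procedure gains from them asymptotically.

## 6 Numerical Studies

We evaluate the formulas above at $\alpha=0.1$ for $K=245$ independent circuits, the number of circuits in the data of Zhou and Zhu (2024). No simulation is involved.

| Marginal | Best deterministic bound | Envelope | Odds rule | Lower bound for any valid $U$ |
|---|---|---|---|---|
| Exponential(1) | 7.75 | 2.83 | n/a | 2.78 |
| Poisson(0.05) | 1.66 | 0.37 | 0.33 | 0.31 |

The deterministic column minimizes $\bar u$ subject to $\prod_kF(u_k)\ge0.9$. The last column uses Theorem 2(b) and Theorem 3 with $J=3$. In the exponential case, knowing the distribution improves on nine observations by less than 2%.

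For standard Gaussian errors and intervals containing zero, Corollary 1 places the optimal two-sided width asymptotically between $r_{18}\approx3.64$ and $r_{19}\approx3.69$.

## 7 Conclusion

A single vector of prediction bounds can serve every hierarchy and every monotone aggregation rule, at a size that does not grow with the number of circuits. We determined the limiting optimal size for regular continuous outcomes, for sparse counts, and for distribution-free procedures.

The results have three limitations. (i) Coverage is marginal, so it does not extend to aggregators chosen after the bound is seen. The construction in Example 1 shows that this would require joint coverage. (ii) The lower bounds use aggregators with widely separated weights or, in Theorem 4, random rankings. Smaller classes of aggregators may permit smaller bounds. (iii) With a known distribution, the optimum remains open for strongly dependent circuits and for marginals outside Assumptions 1 and 2.

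## Appendix A. Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1(a).** If $g(Y)>g(\hat U)$, monotonicity makes $g(Y)$ the strict maximum of the values $g(Y^i)$ in its block. At most $(n+1)/N$ indices are strict maxima of their blocks. The blocking treats indices symmetrically, so exchangeability bounds the probability by $1/N$. The same argument applies to minima. For the simulated envelope, $Y$ and the $M$ draws form a single exchangeable block. ∎

**Proof of Theorem 1(b).** Fix one circuit, and let $q_j$ be the masses of $G^*$. By (4),

$$
q_jF_{j-1}=Mf_jG^*_{j-1},\qquad j\ge1. \tag{5}
$$

Since $M\ge1$, (4) also gives $G^*_i/G^*_{j-1}\le F_i/F_{j-1}$ for $i<j$. We can therefore couple $y'\sim F(\cdot\mid{<}j)$ and $u'\sim G^*(\cdot\mid{<}j)$ so that $y'\le u'$.

Construct $N$ pairs $(y^m,u^m)$ by choosing one of the following cases.

- With probability $f_jq_j$, for $j\ge0$, set all pairs equal to $(j,j)$.
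- With probability $Nf_jG^*_{j-1}$, for $j\ge1$, draw $(y',u')$ as above. Set one uniformly chosen pair equal to $(j,u')$, and all others equal to $(y',j)$.

For $i<j$, each pair puts mass $f_jq_i$ on $(j,i)$. By (5), it puts mass $Mf_jG^*_{j-1}f_i/F_{j-1}=f_iq_j$ on $(i,j)$. Hence the case probabilities sum to one, and each pair has law $F\otimes G^*$. In every case, $y^m\le u^{m'}$ whenever $m\ne m'$.

Carry out this construction independently across circuits. It gives $N$ copies $(Y^m,U^m)$ of $(Y,U)$ with $Y^m\le U^{m'}$ for $m\ne m'$. If two copies both failed for $g$, then

$$
g(Y^m)>g(U^m)\ge g(Y^{m'})>g(U^{m'})\ge g(Y^m),
$$

which is impossible. So at most one copy fails, and each fails with probability at most $1/N$. ∎

**Proof of Proposition 1.** Two points whose cells are $s$ steps apart are at distance at most $(s+1)/\ell$. The path through the sorted covariates thus has length at most $(n+\ell^d)/\ell\le2(n+1)/\ell$. This bounds the sum of the block diameters. By symmetry, the test block has expected diameter at most $2N/\ell$.

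Condition on the covariates and the blocks. In each coordinate, couple each of the $M$ matched outcomes optimally with a draw from $F_k(\cdot\mid X)$, independently across outcomes. Now use $|\max_ma_m-\max_mb_m|\le\sum_m|a_m-b_m|$ and average over $k$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

The first lemma turns validity into a ratio inequality.

**Lemma 1.** *Let $h_1,\dots,h_K$ be nondecreasing. Suppose (1) holds for all functions $\sum_kw_kh_k(y_k)$ with $w\ge0$. For a probability vector $\omega$, put*

$$
A=\sum_k\omega_k\mathbf 1\{h_k(Y_k)>h_k(U_k)\},\qquad B=\sum_k\omega_k\mathbf 1\{h_k(Y_k)\ne h_k(U_k)\}.
$$

*Then $\mathbb EA\le\mathbb E[A/B]\le\alpha$, where $0/0=0$. Moreover, for every $c>0$,*

$$
\mathbb E[2cA-AB]\le\alpha c^2. \tag{6}
$$

*Proof.* Discard indices with $\omega_k=0$, and fix an ordering of the rest. Give the $j$th index weight $s^j$. If the first nonzero difference $h_k(Y_k)-h_k(U_k)$ is positive, then $g(Y)>g(U)$ for all small $s>0$. By Fatou's lemma, this event has probability at most $\alpha$.

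Now order the indices by independent exponential clocks with rates $\omega_k$. Given $(Y,U)$, the event has probability $A/B$. Thus $\mathbb E[A/B]\le\alpha$. The other claims follow from $B\le1$ and $c^2/B\ge2c-B$. ∎

For admissible $\phi$ and $t\in(0,1)$, define

$$
b(t)=1-t^N,\qquad \Psi(t)=\int_0^1s^M\phi'(ts)\,\mathrm ds,\qquad \nu(t)=\int_0^1s^N\phi''(ts)\,\mathrm ds,\qquad W(t)=\frac{t\,\nu(t)}{b(t)},
$$

where $\phi''$ is the right derivative of $\phi'$. The function $\nu$ is bounded, nonnegative and nondecreasing, and it equals $\Psi'$ almost everywhere. Hence $W$ is nondecreasing, with $W(0+)=0$. Differentiating $t^N\Psi(t)=\int_0^ts^M\phi'(s)\,\mathrm ds$ gives

$$
N\Psi+t\nu=\phi'\quad\text{almost everywhere}. \tag{7}
$$

**Lemma 2.** *Let $G:[0,1]\to[0,1]$ be a random measurable function. Put $x(t)=\int_t^1G$ and $\eta=x-\alpha b$. Suppose $\mathbb Ex(0)\le\alpha$ and, for all $t\in(0,1)$,*

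$$
\mathbb E\big[2b(t)x(t)-x(t)(1-tG(t))\big]\le\alpha b(t)^2+\delta(1-t). \tag{8}
$$

*Then*

$$
\mathbb E\int_0^1(G(t)-t^M)\phi'(t)\,\mathrm dt+\frac N2\,\mathbb E\int_{(0,1)}\eta^2\,\mathrm dW\le\delta\phi'(1).
$$

*Proof.* Let $\gamma(t)=G(t)-t^M$. Then $\eta(t)=\int_t^1\gamma$ and $1-tG=b-t\gamma$, so

$$
2bx-x(1-tG)-\alpha b^2=b\eta+t\gamma(\alpha b+\eta).
$$

Divide (8) by $\alpha b$ and use $1-t\le b$ to obtain

$$
\mathbb E\Big[N\eta+t\gamma+\frac{Nt}{b}\gamma\eta\Big]\le N\delta .
$$

Since $|\eta|\le1-t\le b$, every term is bounded. Integrate against $\nu(t)\,\mathrm dt$, and add the inequality $N\Psi(0)\,\mathbb E\eta(0)\le0$.

Integration by parts gives $\Psi(0)\eta(0)+\int\nu\eta=\int\Psi\gamma$. By (7), the linear terms therefore sum to $\int\gamma\phi'$. For the quadratic term, Fubini's theorem and $\eta'=-\gamma$ give

$$
\int_0^1W\gamma\eta\,\mathrm dt=\int_{(0,1)}\Big(\int_s^1\gamma\eta\,\mathrm dt\Big)\mathrm dW(s)=\frac12\int_{(0,1)}\eta^2\,\mathrm dW.
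$$

The right-hand side of the integrated inequality is $N\delta(\Psi(1)-\Psi(0))\le\delta\phi'(1)$. ∎

**Proof of Theorem 2.** Put $T_k=F_k(Y_k)$, which is uniform on $[0,1]$, and $u_k=F_k(U_k)$. Let

$$
G_0(t)=\sum_k\omega_k\mathbf 1\{u_k\le t\},\qquad x_0(t)=\int_t^1G_0 .
$$

Fix $t\in(0,1)$. Apply Lemma 1 to $h_k(y)=(y-c_k)_+$, where $c_k=\max\{y:F_k(y)=t\}$. Almost surely,

$$
A=\sum_k\omega_k\mathbf 1\{T_k>u_k\vee t\},\qquad B=\sum_k\omega_k\mathbf 1\{T_k\vee u_k>t\}.
$$

Since $U$ is independent of $Y$, we have $\mathbb E[A\mid U]=x_0(t)$ and $\mathbb E[B\mid U]=1-tG_0(t)$.

The diagonal terms of $\operatorname{Cov}(A,B\mid U)$ sum to at most $\varepsilon x_0(t)$. Every indicator above has conditional variance at most $1-t$, so the off-diagonal terms sum to at most $\delta(1-t)$. Therefore

$$
\mathbb E[AB\mid U]\le x_0(t)\big(1+\varepsilon-tG_0(t)\big)+\delta(1-t). \tag{9}
$$

Set $G=G_0/(1+\varepsilon)$. Combining (9) with (6) at $c=(1+\varepsilon)b(t)$, and dividing by $(1+\varepsilon)^2$, gives (8). Letting $t\downarrow0$ in $\mathbb EA\le\alpha$ gives $\mathbb Ex(0)\le\alpha$. Now $\sum_k\omega_k\phi(u_k)=\int(1-G_0)\phi'$ and $G_0\le G+\varepsilon$. Lemma 2 thus yields

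$$
\sum_k\omega_k\mathbb E\phi(u_k)\ge\int\phi\,\mathrm d(t^M)-\varepsilon\phi(1)-\delta\phi'(1)+\frac N2\,\mathbb E\int\eta^2\,\mathrm dW. \tag{10}
$$

This proves (a).

For (b), let $Q$ be the quantile function of $f$. Its derivative $Q'=(1/f)\circ Q$ is nondecreasing, so $Q$ is convex. Then $Q'$ is convex as well, being a nondecreasing convex function of a convex function.

For $a\in(0,1)$, define $\phi_a$ by $\phi_a=Q$ on $[0,a]$, with $\phi_a'$ continued on $[a,1]$ along the right tangent of $Q'$ at $a$. This function is admissible, and $0\le\phi_a\le Q$. Also $Q(u_k)\le U_k/\sigma_k$ and $e_M=\int Q\,\mathrm d(t^M)$. Part (a) gives (b) with

$$
\Delta(\varepsilon,\delta)=\inf_{0<a<1}\Big\{\int_0^1(Q-\phi_a)\,\mathrm d(t^M)+\varepsilon\phi_a(1)+\delta\phi_a'(1)\Big\}. \tag{11}
$$

The integral tends to zero as $a\uparrow1$, because $Q$ is integrable. Hence $\Delta\to0$ as $\varepsilon,\delta\to0$.

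In the exponential case, $Q'(t)=1/(1-t)$ and $\phi_a(1)=-\log(1-a)+3/2$. The integral equals $\int_a^1(1-t^M)(Q'-\phi_a')\,\mathrm dt\le M(1-a)$. Taking $1-a=1/(KM)$, or $a\downarrow0$ if $KM=1$, gives the stated bound.

For (c), fix $a_0<1$. On $(0,a_0)$, the function $W$ built from $\phi_a$ is the same for all $a\ge a_0$. It is strictly increasing there, since $f$ is strictly decreasing. In (10), pass to the limit along the sequence and then let $a\uparrow1$. This gives $\mathbb E\int_{(0,a_0)}\eta^2\,\mathrm dW\to0$.

As $\eta$ is 1-Lipschitz and $a_0$ is arbitrary, $\|\eta\|_\infty\to0$ in probability. So the integral of $G(t)-t^M$ over every interval tends to zero in probability. Since $G$ is nondecreasing, $G(t)\to t^M$ in probability, and the same holds for $G_0$. ∎

**Proof of Corollary 1.** Let $F$ and $Q$ be the distribution and quantile functions of $|Z_1|$. Take

$$
h_k(y)=\operatorname{sign}(y)\big(|y|-\sigma_kQ(t)\big)_+ .
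$$

Define $A^+,B^+$ as in Lemma 1. Define $A^-,B^-$ likewise with $(-Y,-L)$ in place of $(Y,U)$. Upper and lower failures are disjoint, so the proof of Lemma 1 gives

$$
\mathbb E[A^+/B^+]+\mathbb E[A^-/B^-]\le\alpha .
$$

Choose an independent fair sign $s$, and set $(A,B)=(2A^s,B^s)$. Then $\mathbb EA\le\mathbb E[A/B]\le\alpha$, and (6) holds.

Build $G_0$ from $u_k=F(U_k/\sigma_k)$ if $s=+$, and from $u_k=F(-L_k/\sigma_k)$ otherwise. Condition on $(L,U,s)$. By symmetry of the marginals, $A$ and $B$ have means $x_0(t)$ and $1-tG_0(t)$, and (9) holds with $2\delta$ in place of $\delta$. The preceding proof gives

$$
\tfrac12V(U-L)\ge e_M-\Delta(\varepsilon,2\delta),
$$

where $e_M$ refers to $|Z_1|$.

For $z\ge0$ and $p=\mathbb P(Z_1\le z)$, we have $(2p-1)^M\le p^{2M}$. So the maximum of $M$ absolute values stochastically dominates the maximum of $2M$ signed values, and $2e_M\ge r_{2M}$. The last assertion is Theorem 1(a) with $2M+1$ draws. ∎

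## Appendix C. Proof of Theorem 3

First suppose that the support is $\{0,\dots,J\}$. Replace $U_k$ by $\min(\lfloor U_k\rfloor,J)$. This map is monotone and fixes $Y$, so it preserves validity, and it does not increase $V$.

Let $G_j=K^{-1}\#\{k:U_k\le j\}$ and $\gamma_j=G_j-G_j^*$. Then $\gamma_J=0$ and $\sum_{j<J}\gamma_j=\mu_M-\bar U$. In Steps 1–3, indices range over $0,\dots,J-1$. Assumption 2 gives $f_0\ge7/8$ and $f_{j+1}\le f_j/7$.

**Step 1: the constraints.** Apply Lemma 1 with $h_k(y)=y\vee j$. Given $U$, the means of $A$ and $B$ are

$$
x_j=\sum_{i\ge j}f_{i+1}G_i,\qquad b_j=x_j+\sum_{i\ge j}F_i(G_{i+1}-G_i).
$$

Each indicator has conditional variance at most $\mathbb P(Y_1>j)\le\frac87f_{j+1}$. Hence $\operatorname{Cov}(A,B\mid U)\le\frac87\tau f_{j+1}$, where $\tau=K^{-1}+\delta$.

Let stars denote values at $G^*$. By (5), $b_j^*=Nx_j^*$. Put $\eta_j=x_j-x_j^*$ and $\zeta_j=b_j-b_j^*$. Taking $c=b_j^*$ in (6) and dividing by $x_j^*$ gives

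$$
\mathbb E\Big[N\eta_j-\zeta_j-\frac{\eta_j\zeta_j}{x_j^*}\Big]\le\frac87\,\tau\,\frac{f_{j+1}}{x_j^*}. \tag{12}
$$

**Step 2: the multipliers.** Set $D_j=F_j+Mf_{j+1}$ and $F_{-1}=0$. Define

$$
\Psi_0=0,\qquad \Psi_{j+1}=\frac{1+\Psi_jF_{j-1}}{D_j},\qquad \nu_j=\Psi_{j+1}-\Psi_j=\frac{1-\Psi_j(f_j+Mf_{j+1})}{D_j}.
$$

Since $N\eta_j-\zeta_j=\sum_{i\ge j}(D_i\gamma_i-F_i\gamma_{i+1})$, the recursion gives

$$
\sum_j\nu_j(N\eta_j-\zeta_j)=\sum_i(\Psi_{i+1}D_i-\Psi_iF_{i-1})\gamma_i=\mu_M-\bar U. \tag{13}
$$

We claim that $\Psi_jf_j\le\min(1/M,1/7)$. This holds at $j=0$. If it holds at $j$, then the numerator of

$$
\Psi_{j+1}f_{j+1}=\frac{f_{j+1}+\Psi_jf_{j+1}F_{j-1}}{D_j}
$$

is at most $f_{j+1}+F_j/M=D_j/M$. It is also at most $(f_j+F_{j-1})/7\le D_j/7$. The claim follows by induction, and it implies

$$
\tfrac57\le\nu_jD_j\le1 .
$$

Next put $p_i=Mf_{i+1}/D_i$, so that $G_j^*=\prod_{i\ge j}(1-p_i)$. We have $1-p_j=F_j/D_j$, and $p_i\le Mf_{i+1}/F_j$ for $i>j$. By Assumption 2,

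$$
p_j\le1-G_j^*\le p_j+(1-p_j)\sum_{i>j}p_i\le\tfrac87p_j .
$$

By (5), $Mx_j^*=\sum_{i\ge j}F_i(G_{i+1}^*-G_i^*)$, which lies between $\frac78(1-G_j^*)$ and $1-G_j^*$. Hence $\frac78\le x_j^*D_j/f_{j+1}\le\frac87$, and

$$
\kappa_j:=\frac{\nu_jf_{j+1}}{x_j^*}\in\Big[\frac58,\frac87\Big]. \tag{14}
$$

**Step 3: the quadratic term.** Expanding the definitions gives

$$
\frac{\eta_j}{f_{j+1}}=\gamma_j+\sum_{i>j}\frac{f_{i+1}}{f_{j+1}}\gamma_i,\qquad
-\zeta_j=(F_j-f_{j+1})\gamma_j+\sum_{i>j}(f_i-f_{i+1})\gamma_i .
$$

Here $F_j-f_{j+1}\in[3/4,1]$. In both sums, the coefficient of $\gamma_i$ lies in $[0,7^{-(i-j)}]$. By Young's convolution inequality, each sum defines an operator on $\gamma$ of Euclidean norm at most $1/6$. With (14), this gives

$$
-\sum_j\nu_j\frac{\eta_j\zeta_j}{x_j^*}\ge\Big[\frac58\cdot\frac34-\frac87\Big(\frac26+\frac1{36}\Big)\Big]\|\gamma\|_2^2=\Big(\frac{15}{32}-\frac{26}{63}\Big)\|\gamma\|_2^2\ge0 .
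$$

Multiply (12) by $\nu_j>0$ and sum over $j$. By (13) and (14),

$$
\mu_M-V(U)\le\tfrac{64}{49}J\tau\le\tfrac43J\tau. \tag{15}
$$

**Step 4: general support.** Under Assumption 2, the support is an initial segment of $\mathbb Z_+$. If it ends before $J$, apply (15) at its endpoint. Otherwise apply (15) to $Y\wedge J$ and $U\wedge J$. Truncation preserves validity and Assumption 2, and it does not increase $\delta$.

For $j<J$, the products (4) for the original and truncated laws share all factors with $i\le J-2$. The truncated product thus exceeds the original by at most

$$
1-G^*_{J-1}\le1-F_{J-1}^M\le M\,\mathbb P(Y_1\ge J).
$$

Also $\sum_{j\ge J}(1-G_j^*)\le M\sum_{j\ge J}\mathbb P(Y_1>j)\le M\,\mathbb P(Y_1\ge J)$. So truncation lowers $\mu_M$ by at most $(J+1)M\,\mathbb P(Y_1\ge J)$, which proves the inequality.

Finally, $\mathbb P(Y_1\ge J)\le8^{-J}$. Taking $J=\lceil\log_8(KM)\rceil$ and using Theorem 1(b) gives the last assertion. ∎

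## Appendix D. Proof of Theorem 4

The following lemma shows that a distribution-free bound must either cover the test outcome jointly or dominate many other outcomes.

**Lemma 3.** *Let $S>(n+1)^2$, and let $(X^i,Y^i)_{i\le S}$ be i.i.d. from any law with nonnegative outcomes. Compute a distribution-free bound $U$ from the first $n$ pairs and $X^{n+1}$. Put $H=\#\{i\le S:Y^i\le U\}$. Then*

$$
\mathbb E\,\frac{\mathbf 1\{Y^{n+1}\not\le U\}}{1+H}\le\frac{\alpha}{1-(n+1)^2/S}.
$$

*Proof.* Give the $S$ pairs independent marks $\xi_i$, uniform on $[0,1]$. Define the aggregator $g(y)=\max\{\xi_i:Y^i\le y\}$, with $\max\varnothing=0$. Resample $n+1$ indices with replacement, and run the procedure on the resampled data. Given the population and its marks, these data are i.i.d. and $g$ is fixed. Failure therefore has probability at most $\alpha$.

The indices are distinct with probability at least $1-(n+1)^2/S$. Conditional on this event, symmetry lets us relabel them as $1,\dots,n+1$, and the marks remain independent of the population and of $U$. If $Y^{n+1}\not\le U$, then $\xi_{n+1}$ exceeds the $H$ marks that define $g(U)$ with probability $1/(1+H)$. In that case $g(Y^{n+1})\ge\xi_{n+1}>g(U)$. ∎

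**Proof of Theorem 4.** Take $S=K(n+1)^2$, so that $\log S=o(K)$. Fix $\theta>0$ and an integer $m_0\ge2$. Let $\mathcal E$ be the event that

$$
\frac1K\sum_k\max_{i\in I}Y_k^i\ge e_{|I|}-\theta\quad\text{for all }I\subseteq\{1,\dots,S\}\text{ with }1\le|I|\le m_0 .
$$

For each $I$, condition (i) makes the summands i.i.d. and nonnegative, with mean $e_{|I|}$. Chernoff's lower-tail bound and a union bound give $\mathbb P(\mathcal E^c)\le m_0S^{m_0}e^{-cK}\to0$, for some $c=c(F,\theta,m_0)>0$.

Define $\mathsf m=\max\{m\in\{0,\dots,m_0\}:e_m-\theta\le\bar U\}$. If $\mathsf m<m_0$, then $\bar U<e_{\mathsf m+1}-\theta$. On $\mathcal E$, this implies $H\le\mathsf m$. It also implies $\bar U<e_{m_0}-\theta<\operatorname{ess\,sup}F$. Since $U$ and $Y$ are independent given $X$, condition (ii) gives $\mathbb P(\mathsf m<m_0,\ Y\le U)\to0$. Lemma 3 now yields

$$
\mathbb E\frac1{\mathsf m+1}\le\alpha+\frac1{m_0+1}+o(1).
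$$

Consequently,

$$
V(U)\ge\mathbb Ee_{\mathsf m}-\theta\ge e^*\Big(\alpha+\frac1{m_0+1}+o(1)\Big)-\theta .
$$

The function $e^*$ is finite and convex on $(0,1)$, hence continuous. Let $K\to\infty$, then $m_0\to\infty$ and $\theta\downarrow0$. This proves the lower bound.

For attainment, note that an integrable random vector in $\mathbb R^2$ has its mean in the convex hull of its values. The infimum defining $e^*(\alpha)$ may therefore be restricted to finitely supported $\mathsf m$. For $n$ large enough, draw such an $\mathsf m$ independently of the data and return the maximum of the first $\mathsf m$ calibration outcomes, or $0$ if $\mathsf m=0$. By Theorem 1(a), this procedure fails with probability at most $\mathbb E(\mathsf m+1)^{-1}\le\alpha$ under every i.i.d. law. Its size is $\mathbb Ee_{\mathsf m}$, which can be made to approach $e^*(\alpha)$ as $n\to\infty$. ∎
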